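# Computational Arbitrage Disciplines Prices at a Square-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A computational arbitrageur buys inference from several model providers and resells any solution that passes verification. Okati, Olmedo and Hardt (2026) show how to compute its best allocation at fixed prices, and suggest that arbitrage should hold prices down and reward specialization. We determine how far this is true once providers respond by choosing their models and prices.

Suppose that $r$ disjoint groups, each of at most $K$ providers, could each create surplus $W$ by selling at most $K$ units of compute at cost. Under diminishing returns, we prove that buyers keep at least $W-3\sqrt{\log(eKr)/r}$ in every coarse correlated equilibrium. The bound does not depend on the size of the market or on how capabilities overlap. The same rate holds for an arbitrageur with a fixed budget and any deployment order, and for the optimal sequential arbitrageur.

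The rate is tight, with or without a budget, once $K$ exceeds a polynomial in $r$. Thus $\Theta(\varepsilon^{-2}\log K)$ competing groups are necessary and sufficient to come within $\varepsilon$ of the at-cost surplus. The guarantee covers billing schemes without volume discounts. With flat fees it fails for every $r$.

## 1 Introduction

AI models fail on different queries and are sold at very different prices. When solutions can be checked, an intermediary can exploit this by buying some inference from each of several providers. Olmedo et al. (2026) call this *computational arbitrage*. Okati et al. (2026) show that the best allocation is NP-hard to find in general, but solves a concave program under diminishing returns. From the optimality conditions they draw an economic conclusion: arbitrage should restrain prices under any billing scheme, and should pay providers to cover one another's weaknesses.

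That conclusion concerns what providers will do, yet it is derived without a model of their response. Three obstacles stand in the way of a proof. First, a provider with distinctive strengths has market power, and may prefer a high margin on its best queries to competing for the rest. Second, a portfolio can replace an expensive model even though none of its members can, and each member sets its price alone. Arbitrage thus turns some rivals into complements (Example 1), which the usual undercutting argument does not allow for. Third, price competition need not settle at fixed prices, so a guarantee should cover randomized and learned behavior.

We overcome these obstacles and find the worst-case strength of the effect up to a constant factor. Our results are as follows.

- **Price discipline in every equilibrium.** Buyers do almost as well as if a typical one of $r$ disjoint groups sold to them at cost. The loss is $O(\sqrt{\log(eKr)/r})$ (Theorem 1). The comparison may use models that nobody builds in equilibrium, so it also bounds the loss from poor specialization.
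- **Budgets and early stopping.** The same rate holds for the allocate-then-order strategy of Okati et al., with any order. It also holds for the best strategy that interleaves models and stops at the first success (Theorem 3).
- **Matching limits.** Both the square root and the logarithm inside it are necessary, already for pure equilibria under repeated sampling (Theorem 4). Flat fees, or curves without diminishing returns, can leave buyers with almost nothing however many rivals there are (Proposition 2).

All proofs are in Appendix B.

## 2 The market under arbitrage

Queries are drawn from a distribution $D$. With $k\ge0$ units of compute, a model solves query $x$ with probability $1-e^{-\alpha(x,k)}$. As in Okati et al., outcomes of different models are independent given the query. We adopt their diminishing-returns condition, stated for compute because prices will vary.

**Assumption 1.** For every model and query, $\alpha(x,\cdot)$ is non-decreasing and concave, and $0\le\alpha(x,k)\le k$.

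When slopes are bounded, the last inequality only fixes the unit of compute. *Repeated sampling* is the linear case $\alpha(x,k)=a(x)k$, and we call $a(x)$ the rate. A model also has a production cost $m\ge0$ per unit and a development cost $f\ge0$, amortized per query.

There are $N$ providers, and provider $i$ can build any model in a set $\mathcal M_i$. All providers move simultaneously. Each either stays out and earns zero, or picks a model and a tariff $t_i$. A tariff is continuous, has $t_i(0)=0$, and gives *no volume discount*: $t_i(k)/k$ is positive and non-decreasing. Linear prices $t_i(k)=p_ik$ are the main example.

We normalize the value of a solved query to one. The arbitrageur chooses an allocation $\mathbf k\in\mathbb R_{\ge0}^N$ that attains

$$B=\max_{\mathbf k}\Big\{U(\mathbf k)-\sum_i t_i(k_i)\Big\},\qquad U(\mathbf k)=\mathbb E_x\Big[1-e^{-\sum_i\alpha_i(x,k_i)}\Big].\tag{1}$$

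Ties are broken by any measurable rule. Up to the choice of units, this is the Lagrangian that Okati et al. maximize to trace the arbitrage frontier. The *buyer surplus* $B$ is shared by the arbitrageur and its users. Provider $i$ earns $t_i(k_i)-m_ik_i-f_i$.

An *equilibrium* is a coarse correlated equilibrium. This is a distribution over action profiles under which no provider gains in expectation by switching to a fixed action. It includes pure and mixed Nash equilibria. We write $\mathbb E$ for expectation over the profile, $\pi_i\ge0$ for expected profits, and $\mathrm{SW}=\mathbb E[B]+\sum_i\pi_i\le1$ for welfare.

Our benchmark is what a group of providers could deliver at cost. A *portfolio* is a set $T$ of providers, together with a model from $\mathcal M_j$ and a quantity $k_j^*$ for each $j\in T$. We mark its data with stars. It has *size* at most $K\ge1$ if $|T|\le K$ and $\sum_jk_j^*\le K$. Its at-cost surplus and development cost are

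$$W(T)=\mathbb E_x\Big[1-e^{-\sum_{j\in T}\alpha_j^*(x,k_j^*)}\Big]-\sum_{j\in T}m_j^*k_j^*,\qquad f(T)=\sum_{j\in T}f_j^*.$$

Portfolios are *disjoint* if they share no provider. They need not resemble each other or solve the same queries.

**Theorem 1.** *Under Assumption 1, take any $r$ disjoint portfolios of size at most $K$. Let $W$ be their average at-cost surplus and $f$ their average development cost. In every equilibrium,*

$$\mathbb E[B]\ \ge\ W-3\sqrt{(1/r+f)\log(eKr)}.$$

Models that have already been built correspond to $f=0$. The theorem follows from a triangle inequality that holds for all portfolios at once. For numbers $w_i$ attached to providers, write $w(T)=\sum_{j\in T}w_j$.

**Theorem 2.** *Under Assumption 1, every equilibrium admits weights $w_i\ge0$ with $\sum_iw_i\le\mathrm{SW}$ such that, for every portfolio $T$ of size at most $K$ and every $\delta\in(0,1/e]$,*

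$$\sqrt{(W(T)-\delta)_+}\ \le\ \sqrt{\mathbb E[B]}+\sqrt{\big(w(T)+f(T)\big)\log(K/\delta)}.\tag{2}$$

The proof considers adding a small fraction of the portfolio to the current allocation. The whole portfolio may be attractive only as a replacement for the current purchase, which would require its members to cut prices together. A small fraction of it is attractive as a supplement, and the value of a supplement is at most the sum of the values of its parts. Each member can capture a logarithmic share of the value of its part by changing its own price. Several consequences follow.

**All but a few providers are effectively available at cost.** Suppose there are no development costs, and fix $\varepsilon\in(0,1)$ and $n\le K$. At most $16n\varepsilon^{-2}\log(3K/\varepsilon)$ providers have weight above the reciprocal of this number. By (2) with $\delta=\varepsilon/3$, every portfolio of size at most $K$ that uses $n$ of the remaining providers has $W(T)\le\mathbb E[B]+\varepsilon$. The number of exceptions does not grow with $N$. For portfolios that include the exceptions, (2) still gives the welfare guarantee $W(T)-\delta\le(1+\sqrt{\log(K/\delta)})^2\,\mathrm{SW}$.

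**Arbitrage elicits the benefits of specialization.** Suppose all providers can build the same class of models. Take any portfolio $T$ of $n$ models from that class, and split the providers into $\lfloor N/n\rfloor$ groups. Theorem 1 says that buyers come within

$$O\Big(\sqrt{(n/N+f(T))\log(eKN)}\Big)$$

of $W(T)$. Nobody assigns specialties, and the models in $T$ may be individually weak.

**A consistent price system exists.** Okati et al. suggest that their optimality conditions reflect a single price system. In a pure equilibrium that system is also close to production costs, as in arbitrage pricing theory (Ross, 1976).

**Proposition 1.** *Suppose each provider has one repeated-sampling model and no development cost. Consider a pure equilibrium in linear prices with allocation $\mathbf k$, and let $v_i=\mathbb E_x[a_i(x)e^{-\sum_la_l(x)k_l}]$. Every funded provider charges $v_i$, and*

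$$\sum_{i=1}^N(v_i-m_i)_+\le1/e.$$

**Learning algorithms are covered.** Theorem 2 needs only deviations to the markups $1/2,1/4,\dots$, if its logarithm is replaced by $\lceil\log_2(K/\delta)\rceil$. It therefore applies to finite action sets that contain the first $\lceil\log_2(K/\delta)\rceil$ such markups. There, equilibria always exist and include all limits of the empirical play of no-regret learners.

## 3 Budgets and early stopping

An arbitrageur may have a fixed budget, and it can stop buying once a solution passes. Both change what providers earn. In this section prices are linear. A provider whose expected consumed compute is $y_i$ earns $(p_i-m_i)y_i-f_i$.

A *budgeted arbitrageur* maximizes $U(\mathbf k)$ subject to $\sum_ip_ik_i\le C$. It then deploys the allocation in any way that satisfies

$$(1-U(\mathbf k))\,k_i\le y_i\le k_i.\tag{3}$$

The left inequality holds whenever the whole allocation is consumed if no model succeeds. Thus (3) covers parallel deployment and every sequential order, including the greedy order of Okati et al.

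A *sequential arbitrageur* chooses a *schedule*, which is a continuous non-decreasing path $\mathbf k(\tau)$ starting at zero. It follows the path until the first success. Let $F(\tau)=1-U(\mathbf k(\tau))$. The survival formula used by Okati et al. gives $y_i=\int F\,dk_i$, and the arbitrageur maximizes

$$B=1-F(\infty)-\sum_ip_iy_i.$$

For this arbitrageur a portfolio comes with a schedule. Its size counts expected consumed compute, and $W(T)$ is the surplus of that schedule at production costs.

**Theorem 3.** *Under Assumption 1, take $r$ disjoint portfolios of size at most $K$, and let $\epsilon=13\sqrt{(1/r+f)\log(eKr)}$.*

*(a) Suppose each portfolio has solve rate at least $u$, production cost at most $C$, and development cost at most $fC$. With a budgeted arbitrageur, every equilibrium has $\mathbb E[U(\mathbf k)]\ge u-\epsilon$.*

*(b) Suppose each portfolio has at-cost surplus at least $W$ and development cost at most $f$. With a sequential arbitrageur, every equilibrium has $\mathbb E[B]\ge W-\epsilon$.*

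## 4 The limits of price discipline

Total profit is at most one, so a typical group earns at most $1/r$. One might therefore expect buyers to lose about $1/r$. They can lose much more.

**Theorem 4.** *Let $r\ge2$, $K\ge10^{15}r^6$, and $\epsilon=10^{-3}\min\{1,\sqrt{\log(eKr)/r}\}$. For each statement below there is a market satisfying Assumption 1, with one model per provider, no development costs, and $r$ disjoint portfolios of size at most $K$.*

*(a) All models use repeated sampling. The game of Section 2 has a pure equilibrium in linear prices in which every one of the portfolios has $W(T)\ge B+\epsilon$.*

*(b) With a budgeted arbitrageur and parallel deployment, there is a pure equilibrium in which every one of the portfolios has production cost at most $C$ and solve rate at least $U(\mathbf k)+\epsilon$.*

As is usual in Bertrand competition, these equilibria break price ties in favor of the provider with lower cost. For small $\varepsilon$ and $K$ above a fixed power of $1/\varepsilon$, the number of groups needed to guarantee a loss of at most $\varepsilon$ is therefore $\Theta(\varepsilon^{-2}\log K)$.

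**Where the square root comes from.** Suppose a team of specialists could replace a generalist at a saving of order $\eta$. A specialist that cuts its price alone can only supplement the generalist. It gets a margin of order $\eta$ on a fraction of order $\eta$ of its potential sales. These gains total about $\eta^2$ per team. If each team already earns $1/r$ from captive queries, a gap of $\eta\approx r^{-1/2}$ can persist.

**Why the logarithm is under the root.** Let each specialist also cover a few queries on which its solve rate grows linearly in log compute, the shape reported by Brown et al. (2024). Selling more on these queries brings no extra revenue. It does make one competing model less useful, and the arbitrageur replaces that model with another that encroaches on the specialist's main market. This reaction cancels a cost advantage as large as $\sqrt{\log K/r}$.

**Billing matters.** Neither the restriction on tariffs nor diminishing returns can be dropped.

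**Proposition 2.** *For every $\varepsilon>0$ there is a $K$ with the following property. For every $r$, some market satisfying Assumption 1 has $r$ disjoint portfolios of size at most $K$, each with $W(T)\ge1-\varepsilon$ and $f(T)=0$, yet it has a pure equilibrium with $B\le\varepsilon$ if flat fees are allowed. The same holds with linear prices if concavity is dropped from Assumption 1.*

## 5 Further related work

**Arbitrage in model markets.** Olmedo et al. (2026) examine the effect of arbitrage on consumer prices and provider revenue. Okati et al. (2026) supply our demand model, the diminishing-returns condition, and the economic claims that we test. Goel et al. (2026) take the available models as given and show that an absence of arbitrage forces correlated errors. We know of no earlier equilibrium guarantee for buyers against providers who respond to a computational arbitrageur.

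**Strategic model providers.** Hou et al. (2026) prove existence of equilibria in routing auctions and compute them for small markets. Rontogiannis et al. (2026) design a procurement auction that selects one provider per query. Trivedi et al. (2026) study the price of anarchy of first-price auctions in agentic markets. Dasaratha et al. (2025) show that firms may differentiate when a buyer can average their forecasts. Our arbitrageur runs no auction and commits to no rule. It best-responds to posted offers.

**Price competition.** Babaioff et al. (2014, 2015) study sellers of indivisible items facing a combinatorial buyer. Chawla and Roughgarden (2008) bound welfare losses in network pricing, where complements also arise. Nadav and Piliouras (2010) and Maiti et al. (2026) analyze coarse correlated equilibria for a homogeneous good. Our bounds concern buyer surplus, with divisible and arbitrarily differentiated models.

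Summing unilateral deviations is the smoothness method of Roughgarden (2015). Losing a logarithm to a single price is also standard (Balcan et al., 2008). The new ingredients are the comparison with a scaled-down portfolio that yields (2), and the matching construction.

**Large markets.** Hart (1980) and Makowski (1980) identified complementarity as an obstacle to efficient product choice under perfect competition. Novshek (1980) proved convergence to competition with small entry costs. Our comparison between more competitors and a stronger benchmark is in the spirit of Bulow and Klemperer (1996). The captive queries in Theorem 4 play the role of the captive customers of Varian (1980).

## 6 Conclusion

The condition that makes computational arbitrage tractable also makes it a check on market power. Without volume discounts, buyers approach the at-cost value of any portfolio that many groups could match, and the worst-case loss is of order $\sqrt{\log(eKr)/r}$.

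The analysis assumes divisible compute, known curves, exact verification and one model sold per provider. The lower bound has large constants and exhibits one bad equilibrium. We have not proved a matching lower bound for the sequential arbitrageur.

## References

- M. Babaioff, N. Nisan, R. Paes Leme. Price competition in online combinatorial markets. WWW, 2014.
- M. Babaioff, R. Paes Leme, B. Sivan. Price competition, fluctuations, and welfare guarantees. EC, 2015.
- M.-F. Balcan, A. Blum, Y. Mansour. Item pricing for revenue maximization. EC, 2008.
- B. Brown et al. Large language monkeys: Scaling inference compute with repeated sampling. Preprint, 2024.
- J. Bulow, P. Klemperer. Auctions versus negotiations. *American Economic Review*, 1996.
- S. Chawla, T. Roughgarden. Bertrand competition in networks. SAGT, 2008.
- K. Dasaratha, J. Ortner, C. Zhu. Markets for models. Preprint, 2025.
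- S. Goel, M. Jagadeesan, M. Kearns, S. Pi, A. Roth. The AI efficient market hypothesis: Ensemble arbitrage and model monoculture. arXiv:2612.11677, 2026.
- O. Hart. Perfect competition and optimal product differentiation. *Journal of Economic Theory*, 1980.
- X. Hou et al. Specialists hold, generalists discount: Asymmetric equilibrium in LLM routing auctions. arXiv:2612.08681, 2026.
- A. Maiti, J. Liu, K. Jamieson, L. J. Ratliff. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620, 2026.
- L. Makowski. Perfect competition, the profit criterion, and the organization of economic activity. *Journal of Economic Theory*, 1980.
- U. Nadav, G. Piliouras. No regret learning in oligopolies: Cournot vs. Bertrand. SAGT, 2010.
- W. Novshek. Cournot equilibrium with free entry. *Review of Economic Studies*, 1980.
- N. Okati, R. Olmedo, M. Hardt. Circumventing the computational hardness of computational arbitrage. arXiv preprint, October 2026.
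- R. Olmedo et al. Computational arbitrage in AI model markets. Preprint, 2026.
- D. Rontogiannis, A. Artola Velasco, M. Gomez Rodriguez. Learning the cost of reliable inference. arXiv:2609.28322, 2026.
- S. Ross. The arbitrage theory of capital asset pricing. *Journal of Economic Theory*, 1976.
- T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 2015.
- S. Trivedi et al. Price of anarchy of first-price auctions in agentic markets. arXiv:2610.20587, 2026.
- H. Varian. A model of sales. *American Economic Review*, 1980.

## A Additional example

**Example 1 (Rivals become complements).** There are two equally likely queries. A generalist has rate one on both and price $0.2$. Specialist $i$ has rate one on query $i$ only.

If both specialists charge $0.11$, the arbitrageur buys only the generalist. Each query then fails with probability $0.2$, so each specialist has marginal value $0.1$.

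Now let specialist 1 charge $0.08$. The arbitrageur buys both specialists, leaving failure probabilities $0.16$ and $0.22$. The generalist has marginal value $0.19$ and is dropped. A price cut by one specialist has raised the other's sales from zero.

## B Proofs

For a given profile and the arbitrageur's response, write $z_i=\alpha_i(x,k_i)$, $z=\sum_iz_i$ and $z_{-i}=z-z_i$. Define $z_j^*$ and $z^*$ in the same way for a portfolio. We use three elementary facts:

$$\alpha(x,\theta k)\ge\theta\alpha(x,k)\ \ (0\le\theta\le1),\qquad\sum_j(1-e^{-\theta z_j^*})\ge1-e^{-\theta z^*},\qquad\sum_i(e^{-z_{-i}}-e^{-z})\le1-e^{-z}.\tag{4}$$

The first is concavity and the second is a union bound. The third compares the probability of exactly one success with that of at least one.

For $j\in T$, *deviation $s$* means switching to the portfolio's model at the linear price $m_j^*+s$. Let $y_j(s)$ be the compute that $j$ then sells. The equilibrium condition gives

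$$\mathbb E[y_j(s)]\le(\pi_j+f_j^*)/s\qquad(s>0).\tag{5}$$

**Lemma 1.** *Let $\beta(z)=1-e^{-z}-ze^{-z}$. For $y,z\ge0$ and $0<\theta<1$,*

$$e^{-z}(1-e^{-\theta y})\ge\theta(1-e^{-y})-\tfrac{\theta}{1-\theta}\,\beta(z).\tag{6}$$

*If $\theta\le1/2$, then also*

$$e^{-z}(1-e^{-\theta y})\ge\theta(e^{-z}-e^{-y})+\theta ze^{-z}-\theta^2z^2e^{-z}.\tag{7}$$

*Proof.* Convexity gives $e^{-z-\theta y}\le(1-\theta)e^{-z/(1-\theta)}+\theta e^{-y}$. So the left side is at least $\theta(1-e^{-y})-h(z)$, where

$$h(z)=\theta-e^{-z}+(1-\theta)e^{-z}e^{-v},\qquad v=\theta z/(1-\theta).$$

We have $h(0)=0$ and $h'(z)=e^{-z}(1-e^{-v})\le\frac\theta{1-\theta}\beta'(z)$, which proves (6). Substituting $e^{-v}\le1-v+v^2/2$ into $h$ proves (7). ∎

### B.1 Proofs of Theorems 2 and 1

*A lower bound on surplus.* Fix a profile and let $P$ be the total payment. Scaling the allocation by $1-\theta$ saves at least $\theta P$, since there are no volume discounts. By optimality and (4), $\theta P\le\mathbb E_x[e^{-(1-\theta)z}-e^{-z}]$. Dividing by $\theta$ and letting $\theta\to0$ gives

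$$P\le\mathbb E_x[ze^{-z}],\qquad B\ge\mathbb E_x[\beta(z)].\tag{8}$$

*The weights.* Let $\sigma_i=\mathbb E_x[e^{-z_{-i}}-e^{-z}]-t_i(k_i)$ be the surplus lost by deleting provider $i$ from the allocation. Optimality gives $\sigma_i\ge0$, and (4) gives $\sum_i\sigma_i\le B$. Set $w_i=\pi_i+\mathbb E[\sigma_i]$. Then $\sum_iw_i\le\mathrm{SW}$.

*An upper bound on the value of a price cut.* Let $B_j(s)$ be the buyer surplus after deviation $s$ by $j\in T$. It is a maximum of affine functions of $s$, so it is convex with subgradient $-y_j(s)$.

At $s=1$, deleting $k$ units of $j$'s compute saves at least $k$ and loses at most $k$ in solve rate. What remains was available before the deviation, so $B_j(1)\le B$. Put $s_0=\delta/K$. By (5),

$$\mathbb E[B_j(s_0)-B]\le\int_{s_0}^1\mathbb E[y_j(s)]\,ds\le(\pi_j+f_j^*)\log(1/s_0).\tag{9}$$

Since $y_j$ is non-increasing, the integral is also at most the sum of $2^{-l}\mathbb E[y_j(2^{-l})]$ over $1\le l\le\lceil\log_2(1/s_0)\rceil$. This gives the version for finite action sets.

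*A lower bound on the value of a price cut.* Fix $\theta\in(0,1)$. After deviation $s_0$, the arbitrageur can keep its other purchases and buy $\theta k_j^*$ from $j$. Since $z_{-j}\le z$,

$$B_j(s_0)\ge B-\sigma_j+\mathbb E_x[e^{-z}(1-e^{-\theta z_j^*})]-\theta(m_j^*+s_0)k_j^*.$$

Sum over $j\in T$, and apply (4), (6) and (8):

$$\sum_{j\in T}\big(B_j(s_0)-B+\sigma_j\big)\ge\theta\big(W(T)-\delta\big)-\tfrac\theta{1-\theta}B.$$

Take expectations and use (9). As $\log(K/\delta)\ge1$,

$$W(T)-\delta\le\frac{\mathbb E[B]}{1-\theta}+\frac{(w(T)+f(T))\log(K/\delta)}\theta.$$

The infimum of $a/(1-\theta)+b/\theta$ is $(\sqrt a+\sqrt b)^2$. This proves Theorem 2.

For Theorem 1, take $\delta=1/(er)$. Since $W(T)\le1$, inequality (2) implies

$$\mathbb E[B]\ge W(T)-\delta-2\sqrt{(w(T)+f(T))\log(eKr)}.$$

Average over the $r$ portfolios. Their weights sum to at most one, so Jensen's inequality and $\delta\le r^{-1/2}$ finish the proof. ∎

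### B.2 Proof of Proposition 1

Optimality gives $p_i\ge v_i$, with equality if $k_i>0$. Suppose $s=v_i-m_i>0$, so that $\pi_i=sk_i$. The allocation remains optimal if $i$ charges $v_i$. Let $B(h)$ be the surplus when $i$ charges $v_i-h$, for $0<h<s$. As in (9),

$$B(h)-B\le sk_i\log\frac s{s-h}=k_ih+\frac{k_ih^2}{2s}+O(h^3).$$

Since $a_i^2\le a_i$, buying $y$ more units raises the solve rate by at least $v_iy-v_iy^2/2$. Taking $y=h/v_i$ gives $B(h)-B\ge k_ih+h^2/(2v_i)$. Letting $h\to0$ yields $s\le v_ik_i$, which is the payment to $i$. By (8), payments sum to at most $1/e$. ∎

### B.3 Proof of Theorem 3(a)

Rescale money so that $C=1$. Then $\sum_i\pi_i\le1$. Put $L=\log(eKr)$, $s_0=e^{-L}$, $s_1=e^L$ and $\delta=Ks_0=1/(er)$. Fix one of the portfolios $T$ and a profile. Let $F=1-U(\mathbf k)>0$. After deviation $s$ by $j$, let $F_j(s)$ be the failure probability and $k_j(s)\le1/s$ the quantity allocated to $j$.

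*An upper bound on the value of a price cut.* Let $\Lambda=-\log F_j$, a non-increasing function. If $s$ rises by $h$, the old allocation is affordable after division by $1+hk_j(s)$. By (4) and Jensen's inequality,

$$\Lambda(s+h)\ge\Lambda(s)/(1+hk_j(s)).$$

Hence $\Lambda$ is locally Lipschitz and $-\Lambda'\le k_j\Lambda$ almost everywhere. Using (3) and $\sqrt{F_j}\,\Lambda\le2/e$,

$$(F_j^{3/2})'\le\tfrac32\sqrt{F_j}\,\Lambda\cdot F_jk_j\le1.2\,y_j.$$

Deleting $j$ from the allocation at $s_1$ shows that $F\le F_j(s_1)+1/s_1$. Therefore

$$\sqrt F\,\big(F-F_j(s_0)\big)\le\big(F^{3/2}-F_j(s_0)^{3/2}\big)_+\le R_j:=1.2\int_{s_0}^{s_1}y_j(s)\,ds+\frac{1.5}{s_1}.\tag{10}$$

By (5), $\mathbb E[R_j]\le2.4L(\pi_j+f_j^*)+1.5/s_1$.

*A lower bound on the value of a price cut.* Divide the portfolio's quantities by $1+\delta$, and let stars now refer to the result. Its costs $c_j=(m_j^*+s_0)k_j^*$ sum to at most one. By concavity, its failure probability satisfies $F^*\le1-u+\delta$.

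Let $0<\theta\le1/10$ and $b=\theta c_j$. After deviation $s_0$, the arbitrageur can afford $\theta k_j^*$ together with $1-b$ times its other purchases. So

$$F_j(s_0)\le\mathbb E_x[e^{-z-\theta z_j^*}]+\mathbb E_x[e^{-(1-b)z}-e^{-z}]+\mathbb E_x[e^{-(1-b)z_{-j}}-e^{-(1-b)z}].$$

By Taylor's theorem, the second term is at most $b\,\mathbb E_x[ze^{-z}]+\frac{b^2}2\mathbb E_x[z^2e^{-0.9z}]$. Since $(1-b)e^{-(1-b)v}\le e^{-v/2}$ for $v\ge0$, the third term is at most

$$\sigma_j:=2\,\mathbb E_x[e^{-z_{-j}/2}-e^{-z/2}].$$

By (4), these numbers sum to at most $2$ over all providers.

Now sum over $T$ and apply (4) and (7). We have $z^2e^{-0.9z}\le25e^{-2}e^{-z/2}$ and $\mathbb E_x[e^{-z/2}]\le\sqrt F$, so

$$\sum_{j\in T}\big(F-F_j(s_0)\big)\ge\theta(F-F^*)-7\theta^2\sqrt F-\sigma(T).$$

Let $G=(F-F^*)_+$. If $G>0$, choose $\theta=G/(14\sqrt F)\le1/14$. With (10), this gives

$$G^2/28\le R(T)+\sigma(T),$$

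which also holds when $G=0$.

*Averaging.* One of the portfolios has $2.4L\pi(T)+\mathbb E[\sigma(T)]\le(2.4L+2)/r$. For that portfolio, $(\mathbb E[G])^2/28\le5L(1/r+f)$. Finally, $\mathbb E[U(\mathbf k)]\ge u-\delta-\mathbb E[G]$ and $\sqrt{140}+1<13$. ∎

### B.4 Proof of Theorem 3(b)

Keep $L$, $s_0$ and $\delta$ as in B.3. Call $1-B$ the *loss* of a schedule.

*A normal form.* Add a dummy model $0$ with $\alpha_0(x,k)=k$ and price one. Its expected payment equals the probability that it is the first to succeed. Using it is therefore equivalent to giving up when $k_0(\tau)$ reaches an independent exponential threshold. So it does not lower the optimal loss.

Parametrize a schedule of finite loss by cumulative spending. If spending stops, continue with the dummy forever. The loss is unchanged, and now

$$\sum_{i\ge0}p_ik_i(\tau)=\tau,\qquad\text{loss}=\int_0^\infty F(\tau)\,d\tau,$$

where $z$ and $F$ include the dummy. In this form an optimum exists by the Arzelà–Ascoli theorem and Fatou's lemma. Write $\langle g\rangle=\int_0^\infty\mathbb E_x[g]\,d\tau$, and let $\ell=\langle e^{-z}\rangle\le1$ be the optimal loss. Payments are at most $\ell$, so $\sum_i\pi_i\le1$.

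*Two consequences of optimality.* Giving up at time $\tau$ does not help, so $\int_\tau^\infty F\le F(\tau)$. Hence $\int_\tau^\infty F\le e^{-\tau}$, and monotonicity gives $F(\tau)\le\min\{1,e^{1-\tau}\}$. It follows that

$$\langle e^{-z/2}\rangle\le\int_0^\infty\sqrt F\,d\tau\le3,\qquad\langle z^2e^{-z}\rangle\le16e^{-2}\cdot3\le7.\tag{11}$$

Scaling the schedule by $1-\theta$ does not help either, so $\ell\le(1-\theta)\langle e^{-(1-\theta)z}\rangle$. Equality holds at $\theta=0$. By (11) we may differentiate there, which gives

$$\langle ze^{-z}\rangle\ge\ell.\tag{12}$$

*The portfolio as a supplement.* At prices $m_j^*+s_0$, the schedule of a portfolio $T$ has loss $\ell^*\le1-W+\delta$. Put it in normal form at those prices, and let $c_j(\tau)$ be its spending on $j\in T\cup\{0\}$. Then $\sum_jc_j(\tau)=\tau$ and $\ell^*=\langle e^{-z^*}\rangle$. For $0<\theta\le1/2$, define

$$\Delta_j=\langle e^{-z}(1-e^{-\theta z_j^*})\rangle-\theta\int_0^\infty F\,dc_j.$$

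Adding $\theta k_0^*$ to the optimal schedule gives loss at most $\ell-\Delta_0$, so $\Delta_0\le0$. By (4), (7), (11) and (12),

$$\sum_{j\in T}\Delta_j\ge\langle e^{-z}(1-e^{-\theta z^*})\rangle-\theta\ell\ge\theta(\ell-\ell^*)-7\theta^2.\tag{13}$$

*Deviations.* Let $d_j(\tau)=\mathbb E_x[e^{-z_{-j}}-e^{-z}]$ and $\sigma_j=d_j(L)+2\int_0^Ld_j$. By (4), the $\sigma_j$ sum to at most $1+2L$ over all providers.

After deviation $s_0$ by $j$, the arbitrageur can follow its old schedule for the other models, follow $\theta k_j^*$ for $j$, and give up at time $L$. The failure probability at time $\tau$ is at most $\mathbb E_x[e^{-z-\theta z_j^*}]+d_j(\tau)$. Spending increments are at most $d\tau+\theta\,dc_j\le2\,d\tau$. Hence

$$B_j(s_0)-B\ge\Delta_j-\sigma_j-F(L),\qquad F(L)\le1/(Kr).$$

Inequality (9) still holds. Indeed, $B_j(s)$ is again convex with subgradient $-y_j(s)$, and at $s=1$ provider $j$ can be replaced by the dummy without increasing the loss.

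Let $G=W-\delta-\mathbb E[B]\le1$, and choose the portfolio that minimizes $L\pi(T)+\mathbb E[\sigma(T)]$. Combining the last display with (9) and (13),

$$\theta G-7\theta^2\le(3L+2)/r+Lf\le5L(1/r+f).$$

If $G>0$, take $\theta=G/14$ and conclude as in B.3. ∎

### B.5 Proof of Theorem 4

Set

$$J=\min\{r,\lfloor\tfrac12\log_2K\rfloor\},\quad\eta=\tfrac18\sqrt{J/r},\quad\nu=\tfrac1{4r},\quad n=2500r,\quad M=10^4r^22^J,\quad a_l=\frac{2^{-l}}{100r}$$

for $0\le l<J$. Then $\eta\le1/8$, and both $1/(n-1)$ and $3r/M$ are at most $\eta/8$. The hypothesis on $K$ gives $n(M+2)\le K$ and $J\ge\min\{r,0.57\log(eKr)\}$. Hence $\eta/90\ge\epsilon$.

**The market.** There are $n$ equally likely regions. Each contains the following queries, with probabilities conditional on the region:

- a *bulk* query and a *link* query, each of probability $1/4$;
- $r$ *niches*, each of probability $\nu$;
- $J$ *rungs*, each of probability $1/(64r)$, for a total of $\eta^2$.

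The remaining mass is unsolvable. There is one generalist $G$. Each region $j$ has models $A_j$, $H_j$ and $S_{j,1},\dots,S_{j,r}$, which have rate zero outside it. The table gives the rates and a reference allocation.

| Model | Bulk | Link | Rung $l$ | Niches | Reference quantity |
|---|---|---|---|---|---|
| $G$ (every region) | $1$ | $0$ | $0$ | $0$ | $1-2r/M$ |
| $A_j$ | $0$ | $1$ | $1$ | $0$ | $1$ |
| $H_j$ | $\eta$ | $1$ | $0$ | $0$ | $0$ |
| $S_{j,t}$ | $1/M$ | $0$ | $a_l$ | $1$ on niche $t$ only | $2$ |

In the reference allocation, $z=1$ on bulks and links, $z=2$ on niches, and $z=1+2ra_l$ on rung $l$. Let $\kappa=\frac1J\sum_le^{-2ra_l}\in[0.98,1]$.

For regional models we quote all marginal values, prices, costs and profits multiplied by $n$. Let $\rho$ denote the part of an $S$-model's marginal value that comes from the bulk and the rungs. In every allocation,

$$\rho\le\frac{1}{64r}\cdot\frac2{100r}+\frac1{4M}\le\frac\nu{100}.$$

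Let $\rho_0$ be its value in the reference allocation. Each model is offered by $r$ *ordinary* providers, whose production costs are

$$m_G=\frac1{4e},\qquad m_A=\frac{1+4\eta^2\kappa}{4e},\qquad m_H=\frac{1+\eta+\eta^2}{4e},\qquad m_S=p:=\nu e^{-2}+\rho_0.$$

Each $S_{j,t}$ is also offered by one *efficient* provider with cost $m=(1-\eta/8)/(4eM)<\rho_0$. For part (b) only, we change the efficient provider's curve on its niche to $\min\{k,2\}$.

**The profile.** Ordinary providers charge their costs and efficient providers charge $p$. In the reference allocation, every marginal value equals the price, except that $H_j$ is strictly too expensive. So the allocation maximizes (1). In part (b) we let $C$ be its total price, which makes it optimal there too. The arbitrageur chooses it and buys each $S_{j,t}$ from the efficient provider. That provider earns

$$2(p-m)>0.27\,\nu.\tag{14}$$

**The portfolios.** Portfolio $t$ consists of the efficient providers of $S_{1,t},\dots,S_{n,t}$ and the $t$-th ordinary provider of every other model. It uses the reference quantities, except that it drops $G$ and buys $M-2r$ more units of each $S_{j,t}$. No query becomes less likely to be solved. Its production cost is below the equilibrium payment by at least

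$$(1-2r/M)\frac{\eta}{32e}\ge\frac{0.99\,\eta}{32e}\ge\frac\eta{90}.$$

This is the gap in (a). In (b), the portfolio spends the saving on $0.99\eta/8$ units of $G$. That raises the solve rate by $(1-e^{-0.99\eta/8})/(4e)\ge\eta/90$. The portfolios are disjoint and have size at most $n(M+2)\le K$.

It remains to show that the profile is an equilibrium.

**Step 1: reducing to large sales by an efficient provider.** After any deviation, the allocation maximizes $U$ minus $\lambda$ times the payment. Here $\lambda=1$ in (a), and $\lambda>0$ is a multiplier for the budget in (b). The arbitrageur could scale down its purchase from the deviator. So the deviator's average price is at most its left marginal value divided by $\lambda$.

Some ordinary provider still offers the same model at cost, so this quotient is at most the ordinary cost. Thus ordinary providers cannot gain. Neither can an efficient provider that sells at most two units. From now on the deviator is the efficient provider of $S_{1,1}$, and it sells $k>2$ units.

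**Step 2: $0.9\le\lambda\le1.1$.** Only (b) needs an argument. The multiplier minimizes the convex function

$$\Gamma(\lambda)=\max_{\mathbf k}\{U(\mathbf k)+\lambda(C-\text{payment})\}.$$

Let $U_0$ be the reference solve rate. The deviator affects only one region, so $\Gamma(1)\le U_0+1/n$. The reference allocation can still be bought for $C$ from ordinary providers. For $\lambda\in\{0.9,1.1\}$, changing its quantity of $G$ by $-\log\lambda$ gives

$$\Gamma(\lambda)\ge U_0+\frac{1-\lambda+\lambda\log\lambda}{4e}>U_0+\frac1{2500}>\Gamma(1).$$

Convexity gives the claim.

**Step 3: the generalist's quantity hardly falls.** Every $S$-model other than $S_{1,1}$ is bought in total quantity at most $3$. Otherwise one of its sellers would have marginal value at most $\nu(e^{-3}+0.01)<0.9p$.

Within a region, let $\phi_b$, $\phi_w$ and $\phi_s$ be $e/\lambda$ times the failure probability on the bulk, on the link, and on a uniformly random rung. The optimality conditions for $A_j$ and $H_j$ read

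$$\phi_w+4\eta^2\phi_s\le1+4\eta^2\kappa,\tag{15}$$

$$\phi_w+\eta\phi_b\le1+\eta+\eta^2,\tag{16}$$

each with equality if the model is bought. The condition for $G$ says that $\phi_b$ averages at most one over regions. So some region $j\ne1$ has $\phi_b\le1+1/(n-1)\le1+\eta/8$.

Suppose $H_j$ is bought in that region. Then (16) gives $\phi_w\ge1+\frac78\eta^2$. On each rung, $z$ exceeds its value on the link by at most $3ra_0=0.03$, so $\phi_s\ge0.97$. The left side of (15) is then more than $1+4\eta^2$, a contradiction.

So this region's bulk is served only by $G$ and the $S$-models. Its value of $z$ is $1-\log\lambda-\log\phi_b$, of which the $S$-models supply at most $3r/M$. The quantity $g$ of $G$ therefore satisfies

$$g\ge1-\log\lambda-\eta/4.\tag{17}$$

**Step 4: large sales cancel the cost advantage.** We claim that $k\ge3/a_{J-1}$ implies $\phi_b\le1-\eta/8$ in region 1. For such $k$ we have $\phi_s\le e^{-2}/0.9<0.16$.

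Suppose $\phi_b>1-\eta/8$. Then (16) gives $\phi_w<1+\frac98\eta^2$. The left side of (15) is below $1+2\eta^2$, so $A_1$ is not bought. The link is then served by $H_1$ alone, in quantity $1-\log\lambda-\log\phi_w\ge1/2$. By (17), the bulk has

$$z\ge g+\eta/2\ge1-\log\lambda+\eta/4.$$

Thus $\phi_b\le e^{-\eta/4}\le1-\eta/8$, a contradiction.

**Step 5: the deviation is unprofitable.** By Step 1, the deviator's profit is at most $k(\text{marginal value}/\lambda-m)$. We split this bound into three parts.

*Rungs.* We have $xe^{-x}\le2\int_{x/2}^xe^{-v}\,dv$, and the intervals $(ka_l/2,ka_l]$ are disjoint. Hence $\sum_lka_le^{-ka_l}\le2$. The rungs contribute at most $2/(64r\cdot0.9)<0.14\nu$.

*Bulk, net of production cost.* This part equals $\frac k{4eM}(\phi_b-1+\eta/8)$. By Step 4 it is non-positive if $k\ge3/a_{J-1}=150r2^J$. Otherwise it is at most $k/(3.6M)<0.02\nu$.

*Niche.* This part is zero in (b), because $k>2$. In (a) with $k\ge4$, it is at most $4e^{-4}\nu<0.08\nu$.

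In these cases the total is below $0.24\nu$, which is less than (14).

The remaining case is (a) with $2<k<4$. Let $\bar k\ge k$ be the total quantity of $S_{1,1}$ bought. Remove from (1) this model's niche and the payments for this model, and maximize over all other models with $\bar k$ fixed. The result is concave in $\bar k$. It has supergradient $\rho$ at $\bar k$ and $\rho_0$ at $2$, so $\rho\le\rho_0$.

The profit is therefore at most $k(\nu e^{-k}+\rho_0-m)$. This function equals $2(p-m)$ at $k=2$. On $[2,4]$ its derivative is at most $\nu(0.01-3e^{-4})<0$. ∎

### B.6 Proof of Proposition 2

Fix a small $\gamma>0$. Let $n=\lceil2/\gamma\rceil$ and $h=\log(2/\gamma)$, and choose an integer $n'>2^n/\gamma$. One *common* query has probability $\gamma$. The remaining mass is uniform on a grid with $n$ rows and $n'$ columns.

There are $n$ *incumbents* with zero cost. Incumbent $i$ has curve $\min\{k,h\}$ on row $i$ and $\min\{k,\log2\}$ on the common query. Each column has $r$ *entrants*, with rate one on that column and cost $\gamma/n'$. All other curves are zero.

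Buying $h$ units from one entrant per column gives $r$ disjoint portfolios whose size does not depend on $r$. Their at-cost surplus is $(1-\gamma)(1-\gamma/2)-\gamma h$, which tends to one as $\gamma\to0$.

Let entrants charge one per unit, so that nobody buys from them. Let each incumbent offer unlimited use for the fee

$$\varphi=(1-\gamma)(1-\gamma/2)/n+\gamma2^{-n}.$$

If the arbitrageur pays all but $d$ incumbents, its surplus is

$$\gamma\big(1-2^{-n}(n+2^d-d)\big).$$

This takes its maximum $B\le\gamma$ at $d=0$ and $d=1$, and is lower by at least $\gamma2^{-n}$ for $d\ge2$. Let the arbitrageur choose $d=0$. It can obtain $B$ without any given incumbent, so no incumbent can collect more than $\varphi$.

Suppose an entrant deviates and is paid more than its cost. We may assume that paid incumbents are used fully.

- If $d\ge2$, the entrant adds at most $1/n'<\gamma2^{-n}$ to the solve rate.
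- If $d\le1$, the unsolved mass in its column is at most $(\gamma/2+1/n)/n'\le\gamma/n'$. So the entrant adds no more than its production cost.

In both cases the surplus is below $B$, contradicting optimality. The profile is therefore an equilibrium.

For the last statement of the proposition, set the incumbents' curves to zero for $k<h$ and let them charge $\varphi/h$ per unit. The arbitrageur then buys either $0$ or $h$ units from each, and the same argument applies. ∎
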